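# Policy Learning with Abstention: An Elementary Proof of the Fast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule that earns a small bonus for declining to decide can compete with the best policy in a class at a fast rate. Sawarni, Jin, Whitehouse and Syrgkanis proved an $O(1/n)$-type regret bound of this kind for a two-stage learner, using local Rademacher complexities, chaining, Talagrand's inequality and peeling. We give a short proof for the same learner whose only imported theorem is the Sauer–Shelah lemma. One symmetrization shows that square roots of empirical means concentrate uniformly. An exact identity then writes the regret in terms of the three comparisons that the learner makes. The argument improves the dependence on the overlap constant from $\kappa^{-2}$ to $\kappa^{-1}$, and it extends to the doubly robust learner.

## 1 Introduction

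When two treatment policies have nearly equal value but disagree on many units, data cannot reliably tell which is better. This is why agnostic policy learning has regret of order $n^{-1/2}$. Abstention offers a way out: if deferring pays a bonus $p$ over a random guess, a large region of disagreement becomes a source of reward.

Sawarni et al. (2026) made this precise. Their main result (Theorem 1 of that paper) concerns a class of VC dimension $d$ and known propensities in $[\kappa,1-\kappa]$. It states that, with probability at least $1-\delta$, the output $\tilde\pi$ of their learner satisfies

$$
V(\pi^*)-V^{(p)}(\tilde\pi)\lesssim\frac{\alpha^2}{p\,\kappa^2},
\qquad\text{where}\quad
\alpha^2:=\frac{d\log\frac nd+\log\frac1\delta}{n}. \tag{1}
$$

Their proof first develops a uniform Bernstein inequality from covering numbers of a star hull, Dudley's integral, contraction, Talagrand's inequality and peeling. It applies this inequality to three function classes, and then controls the whole set of near-optimal policies through its diameter.

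We show that these steps can be replaced by one elementary lemma and one identity.

1. In Section 3.1, we bound the regret of the unmodified learner by a constant times $\alpha^2(1+1/(p\kappa))$, for every $p>0$. This gives (1) for all $p\le\kappa^{-2}$, which includes the range $p\le1$ used in the original proof. We also show that (1) is false when $p$ is much larger than $\kappa^{-2}$, so nothing is lost. The entire proof of the upper bound is in Appendices A.1 and A.2.
2. In Section 3.2, we recover the guarantee for unknown propensities by adding one bias estimate.
3. In Section 4, we use the same argument to remove the near-optimal set from the algorithm.

**Related work on abstention.** The reject-option model is due to Chow (1970). Bousquet and Zhivotovskiy (2021) proved the classification analogue of (1), drawing on the star algorithm of Audibert (2007) and the midpoint aggregation of Mendelson (2019). Puchkin and Zhivotovskiy (2021) simplified that algorithm and its analysis. Their argument is the simplest predecessor we know. It treats the binary loss, takes relative deviation bounds as given, and works with the empirical diameter of the near-optimal set.

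We keep two ideas from these papers and from Sawarni et al.: an abstaining policy is a midpoint plus a bonus, and the optimal policy survives the first stage. Cancelling a deviation against a negative distance term is the offset method of Liang et al. (2015), which Kanade et al. (2022) applied to midpoint estimators.

**Policy learning and uniform deviations.** Regret bounds for empirical welfare maximization (EWM) over VC classes were given by Kitagawa and Tetenov (2018) and, with doubly robust scores, by Athey and Wager (2021).

Our Lemma 1 is a form of the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993; Panchenko, 2003), and we do not claim its content as new. The closest proof is that of Portier (2026), who also symmetrizes a normalized deviation by Jensen's inequality. That proof needs an auxiliary convexity lemma and treats the two tails separately. We work with $(\sqrt x-\sqrt y)^2$, which is visibly convex and covers both tails at once. The Gaussian integral that ends our proof is a standard device for self-normalized sums (de la Peña et al., 2004).

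## 2 Notation and Preliminaries

The data are $n$ independent copies of $Z=(X,D,Y)\sim P$. Here $X\in\mathcal X$ holds the covariates, $D\in\{0,1\}$ is the treatment, and $Y=Y(D)$ for potential outcomes $Y(0),Y(1)\in[0,1]$. Put $g_o(a,x)=\mathbb E[Y(a)\mid X=x]$ and $p_o(x)=\mathbb P(D=1\mid X=x)$.

**Assumption 1 (Data-generating process).** (i) $(Y(0),Y(1))\perp D\mid X$. (ii) $\kappa\le p_o\le1-\kappa$ for a known $\kappa\in(0,\frac12]$.

**Policies.** Let $\Pi$ be a class of maps $\mathcal X\to\{0,1\}$. Write $V(\pi)=\mathbb E[Y(\pi(X))]$, and let $\pi^*$ maximize $V$ over $\Pi$.

**Assumption 2 (Policy class complexity).** The VC dimension $d$ of $\Pi$ is finite.

We follow the usual conventions for bounds such as (1): $n$ is even, $n\ge2d\ge2$, maxima are attained, and suprema are measurable. Ties may be broken arbitrarily. Assumption 2 enters only through the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972): *a class of VC dimension $d$ has at most $(en/d)^d$ distinct restrictions to any $n\ge d$ points.*

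**Policy value.** Fix a bonus $p$. The inverse propensity weighted (IPW) rewards of the two treatments and of abstention, denoted $*$, are

$$
\Gamma_1=\frac{YD}{p_o(X)},\qquad
\Gamma_0=\frac{Y(1-D)}{1-p_o(X)},\qquad
\Gamma_*=\frac{\Gamma_0+\Gamma_1}{2}+p .
$$

A policy $\phi:\mathcal X\to\{0,1,*\}$ has score $s_\phi(Z)=\Gamma_{\phi(X)}$ and value $V^{(p)}(\phi)=Ps_\phi$, where $Qu$ denotes the mean of $u$ under a measure $Q$.

For $a\in\{0,1\}$, Assumption 1 gives $\Gamma_a\in[0,1/\kappa]$ and $\mathbb E[\Gamma_a\mid X]=g_o(a,X)\in[0,1]$. Thus $V^{(p)}=V$ on binary policies. Since $|s_\phi-s_\psi|\le(|\Gamma_1-\Gamma_0|+p)\mathbf 1\{\phi\ne\psi\}$, we also have

$$
\|s_\phi-s_\psi\|_\infty\le\frac1\kappa+p,
\qquad
P|s_\phi-s_\psi|\le(2+p)\,P(\phi\neq\psi). \tag{2}
$$

The terms $p$ in (2) can be dropped when both policies are binary.

## 3 Policy Learning with Abstention

The abstaining regret of $\phi$ is $\mathrm{Reg}^{(p)}(\phi)=V(\pi^*)-V^{(p)}(\phi)$. For binary $\pi_1,\pi_2$, let $[\pi_1,\pi_2]$ be the policy that follows them where they agree and abstains elsewhere. Its score is $\frac12(s_{\pi_1}+s_{\pi_2})+p\mathbf 1\{\pi_1\ne\pi_2\}$, so

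$$
V^{(p)}([\pi_1,\pi_2])=\frac{V(\pi_1)+V(\pi_2)}2+p\,P(\pi_1\ne\pi_2). \tag{3}
$$

### 3.1 Known Propensities

We restate the learner of Sawarni et al. Their normalized score $f_\pi$ is our $\kappa s_\pi$.

> **Algorithm 1** (Sawarni et al., 2026).
>
> 1. Split the sample into two halves, with empirical measures $P_1$ and $P_2$.
> 2. Choose $\hat\pi\in\arg\max_{\pi\in\Pi}P_1s_\pi$.
> 3. Keep the set $\widehat\Pi=\{\pi\in\Pi: P_1(s_{\hat\pi}-s_\pi)\le T(\pi)\}$, where
> $$T(\pi)=\frac c\kappa\Big(\alpha^2+\alpha\sqrt{\kappa\,P_1|s_{\hat\pi}-s_\pi|}\Big).$$
> 4. Return a maximizer $\tilde\pi$ of $P_2s_\phi$ over $\phi\in\{[\pi,\hat\pi]:\pi\in\widehat\Pi\}$.

As in the original, $c$ is a sufficiently large absolute constant. The symbol $\lesssim$ hides factors that depend only on $c$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $c\ge200$. For every $p>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

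$$
\mathrm{Reg}^{(p)}(\tilde\pi)\lesssim\Big(1+\frac1{p\kappa}\Big)\frac{d\log\frac nd+\log\frac1\delta}{n}.
$$

*In particular, (1) holds whenever $p\le\kappa^{-2}$.*

The proof is in Appendix A.2 and rests on the following identity. Write $\tilde\pi=[\bar\pi,\hat\pi]$ with $\bar\pi\in\widehat\Pi$, and let $\pi^\circ=[\pi^*,\hat\pi]$. Define

$$
A_1=V(\pi^*)-V(\hat\pi),\qquad
A_2=V(\hat\pi)-V(\bar\pi),\qquad
A_3=V^{(p)}(\pi^\circ)-V^{(p)}(\tilde\pi).
$$

Applying (3) to $\tilde\pi$ and then to $\pi^\circ$ gives two expressions for $R=\mathrm{Reg}^{(p)}(\tilde\pi)$:

$$
R=A_1+\tfrac12A_2-p\,P(\bar\pi\ne\hat\pi),
\qquad
R=\tfrac12A_1+A_3-p\,P(\pi^*\ne\hat\pi).
$$

Adding them and doubling,

$$
4R=3A_1+A_2+2A_3-2p\rho,
\qquad
\rho:=P(\bar\pi\ne\hat\pi)+P(\pi^*\ne\hat\pi). \tag{4}
$$

Steps 2, 3 and 4 of the algorithm control the empirical versions of $A_1$, $A_2$ and $A_3$, respectively. All the policies involved agree outside a set of probability at most $\rho$, so the sampling errors grow like $\sqrt\rho$. The bonus grows like $\rho$ and absorbs them.

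The original theorem is stated for all $p>0$, although its proof uses $p\le1$. The next result shows that the additive $1$ in Theorem 1 is necessary.

**Proposition 1 (Very large bonuses).** *There is a class with $d=1$ for which the following holds. For all $n$, $p$, $\kappa$, $\delta$ and $\gamma\in(0,1)$, some distribution satisfying Assumption 1 gives Algorithm 1 regret $\gamma$ with probability at least $(1-\gamma)^n/3$.*

**Remark.** With $\gamma=1/(2n)$ and $\delta=1/7$, the proposition contradicts (1) as $p\to\infty$. With $\gamma=1/2$ and $\delta=2^{-n-2}$ we have $\alpha^2\le2$, so (1) can hold with constant $C$ only if $p\le4C\kappa^{-2}$. Theorem 1 therefore gives (1) on every range of bonuses where it holds with an absolute constant.

The same estimates recover the guarantee for replacing abstentions by coin flips (Proposition 1 of Sawarni et al.), with $\kappa^{-1/2}$ in place of $\kappa^{-1}$.

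**Proposition 2 (Value without the bonus).** *If Algorithm 1 is run with $p\in(0,1]$ in the setting of Theorem 1, then $V(\pi^*)-V^{(0)}(\tilde\pi)\lesssim\alpha/\sqrt\kappa$ with probability at least $1-\delta$.*

Both propositions are proved in Appendix A.3.

### 3.2 Unknown Propensities: Doubly Robust Learner

Suppose that $p_o$ is unknown and that we have estimates $\hat g,\hat p$ independent of the sample. We take $\hat g\in[0,1]$ and $\hat p\in[\kappa,1-\kappa]$, as the original proof implicitly does. Let $\mathrm{Err}$ be a known number with

$$
\mathrm{Err}^2\ge\mathbb E_X\Big[(\hat p(X)-p_o(X))^2\sum_{a=0}^1(\hat g(a,X)-g_o(a,X))^2\Big],
$$

and set $\alpha_{\rm DR}=\alpha+\mathrm{Err}$. The doubly robust learner of Sawarni et al. is Algorithm 1 with

$$
\Gamma_1=\hat g(1,X)+\frac{D\,(Y-\hat g(1,X))}{\hat p(X)},\qquad
\Gamma_0=\hat g(0,X)+\frac{(1-D)(Y-\hat g(0,X))}{1-\hat p(X)},
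$$

and with threshold $T(\pi)=\frac c\kappa\big(\alpha_{\rm DR}^2+\alpha_{\rm DR}\sqrt{P_1(\pi\ne\hat\pi)}\big)$. The symbols $V$ and $V^{(p)}$ continue to denote the true values.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $c\ge400$. For every $p>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the doubly robust learner satisfies*

$$
\mathrm{Reg}^{(p)}(\tilde\pi)\lesssim\Big(1+\frac1{p\kappa^2}\Big)\big(\alpha^2+\mathrm{Err}^2\big).
$$

For $p\le\kappa^{-2}$ this is Theorem 2 of Sawarni et al. The proof is in Appendix B.

## 4 Application: Learning Without the Near-Optimal Set

In (4), the restriction to $\widehat\Pi$ serves only to control $A_2$. We can avoid that term by training with half the bonus and leaving the other half to absorb the sampling error. Let $P_n$ be the empirical measure of the full sample, and choose

$$
\hat\pi\in\arg\max_{\pi\in\Pi}P_ns_\pi,
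\qquad
\bar\pi\in\arg\max_{\pi\in\Pi}\big\{P_ns_\pi+p\,P_n(\pi\ne\hat\pi)\big\}.
$$

**Proposition 3.** *Under Assumptions 1 and 2, with IPW scores, the policy $[\bar\pi,\hat\pi]$ satisfies the bound of Theorem 1.*

The proof is in Appendix C. This learner solves two ordinary EWM problems over $\Pi$, and it does not use $d$, $\delta$ or $\kappa$. It is an analogue of the star algorithm of Audibert (2007). Bousquet and Zhivotovskiy (2021) suggested that such a tuning-free version might exist.

## 5 Conclusion

The fast rate for policy learning with abstention follows from counting labelings, one symmetrization, and the identity (4). Counting is the source of the factor $\log(n/d)$, and our argument does not say when that factor can be removed. It would also be useful to find a counterpart of (3) for continuous treatments.

## A Proofs for Section 3.1

### A.1 Concentration Inequalities

**Lemma 1.** *Let $\mathcal H$ be a class of bounded nonnegative functions with at most $N$ distinct restrictions to any $2m$ points. Let $\hat P$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-\eta$, every $h\in\mathcal H$ satisfies*

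$$
\Big(\sqrt{\hat Ph}-\sqrt{Ph}\Big)^2\le\frac{4\|h\|_\infty}{m}\log\frac{\sqrt2\,N}{\eta}.
$$

*Proof.* We may discard $h=0$. Let $Z_1',\dots,Z_m'$ be an independent copy of the sample, with empirical measure $\hat P'$, and put $w_i=h(Z_i)-h(Z_i')$. We read $0/0$ as $0$. The inequalities $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and $w_i^2\le\|h\|_\infty(h(Z_i)+h(Z_i'))$ give

$$
\frac{m}{\|h\|_\infty}\Big(\sqrt{\hat Ph}-\sqrt{\hat P'h}\Big)^2\le\frac{(\sum_iw_i)^2}{\sum_iw_i^2}.
$$

The map $y\mapsto(\sqrt x-\sqrt y)^2=x+y-2\sqrt{xy}$ is convex, and so is the exponential of any positive multiple of it. Since $\hat P'h$ has mean $Ph$, Jensen's inequality yields

$$
\mathbb E\sup_h\exp\frac{m\big(\sqrt{\hat Ph}-\sqrt{Ph}\big)^2}{4\|h\|_\infty}
\le\mathbb E\sup_h\exp\frac{(\sum_iw_i)^2}{4\sum_iw_i^2}
=\mathbb E\sup_h\exp\frac{(\sum_i\sigma_iw_i)^2}{4\sum_iw_i^2}.
$$

Here the $\sigma_i$ are independent uniform signs. The equality holds because exchanging $Z_i$ and $Z_i'$ preserves the joint law and changes the sign of $w_i$.

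Given the two samples, the vector $w$ takes at most $N$ values as $h$ varies. Fix one, let $S=\sum_i\sigma_iw_i/\|w\|_2$, and let $G$ be an independent standard Gaussian. Using $\cosh x\le e^{x^2/2}$,

$$
\mathbb E_\sigma e^{S^2/4}=\mathbb E_G\,\mathbb E_\sigma e^{GS/\sqrt2}\le\mathbb E_G\,e^{G^2/4}=\sqrt2 .
$$

The expected supremum is therefore at most $\sqrt2N$, and Markov's inequality finishes the proof. ∎

Let $\mathcal U$ be the class of differences $s_{[\pi_1,\pi_2]}-s_{[\pi_3,\pi_4]}$ with $\pi_1,\dots,\pi_4\in\Pi$. This class does not depend on the data. Since $[\pi,\pi]=\pi$, it contains every difference of scores that the algorithm considers.

**Corollary 1.** *Put $t_u=10\alpha\sqrt{\|u\|_\infty}$. With probability at least $1-\delta$, for all $u\in\mathcal U$ and $j\in\{1,2\}$,*

$$
\sqrt{P_j|u|}\le\sqrt{P|u|}+t_u, \tag{5}
$$

$$
|P_ju-Pu|\le2t_u^2+3t_u\sqrt{\min\{P|u|,\,P_j|u|\}}. \tag{6}
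$$

*Proof.* Take $\mathcal H=\{u_+,|u|:u\in\mathcal U\}$. It also contains the negative parts $u_-$, because $\mathcal U=-\mathcal U$. By the Sauer–Shelah lemma, Lemma 1 applies to each half with $m=n/2$, $N=2(en/d)^{4d}$ and $\eta=\delta/2$. Since $\log(n/d)\ge\log2$,

$$
\frac4m\log\frac{\sqrt2N}{\eta}=\frac8n\Big(4d\log\frac{en}d+\log\frac{4\sqrt2}\delta\Big)\le100\alpha^2 .
$$

So with probability at least $1-\delta$, we have $|\sqrt{P_jh}-\sqrt{Ph}|\le t_u$ for all $u$, $j$ and $h\in\{u_+,u_-,|u|\}$. The case $h=|u|$ gives (5).

For either $Q\in\{P,P_j\}$, factoring a difference of squares gives $|P_ju_\pm-Pu_\pm|\le t_u(t_u+2\sqrt{Qu_\pm})$. Add the two bounds and use $\sqrt{Qu_+}+\sqrt{Qu_-}\le\sqrt{2Q|u|}$ to obtain (6). ∎

### A.2 Proof of Theorem 1

We work on the event of Corollary 1 and use the notation of (4).

*The optimal policy is kept.* The function $u=s_{\hat\pi}-s_{\pi^*}$ has $Pu\le0$ and $\|u\|_\infty\le1/\kappa$. By (6),

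$$
P_1u\le\frac{200\alpha^2}\kappa+30\alpha\sqrt{\frac{P_1|u|}\kappa}\le T(\pi^*).
$$

Hence $\pi^*\in\widehat\Pi$, and $\pi^\circ$ is a candidate in Step 4.

*The three comparisons are accurate.* Set

$$
t=10\alpha\sqrt{1/\kappa+p},\qquad \varepsilon=t^2+t\sqrt{(2+p)\rho}.
$$

The policies $\pi^*,\hat\pi,\bar\pi,\pi^\circ,\tilde\pi$ coincide outside a set of probability at most $\rho$. By (2), (5) and (6), the difference $u$ of any two of their scores satisfies

$$
|P_ju-Pu|\le3\varepsilon,\qquad t\sqrt{P_j|u|}\le\varepsilon\qquad(j=1,2). \tag{7}
$$

Since $\alpha/\sqrt\kappa\le t/10$, the second bound gives $T(\bar\pi)\le c(t^2/100+\varepsilon/10)\le c\varepsilon$. Steps 2, 3 and 4 of the algorithm thus ensure

$$
P_1(s_{\pi^*}-s_{\hat\pi})\le0,\qquad
P_1(s_{\hat\pi}-s_{\bar\pi})\le c\varepsilon,\qquad
P_2(s_{\pi^\circ}-s_{\tilde\pi})\le0 .
$$

By the first bound in (7), $A_1\le3\varepsilon$, $A_2\le(c+3)\varepsilon$ and $A_3\le3\varepsilon$.

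*The bonus absorbs the errors.* With $K=c+18$, identity (4) becomes

$$
4R\le K\varepsilon-2p\rho. \tag{8}
$$

The AM–GM inequality gives $Kt\sqrt{(2+p)\rho}\le p\rho+K^2t^2(2+p)/(4p)$. As $K\ge4$, it follows that

$$
4R+p\rho\le Kt^2+\frac{K^2t^2(2+p)}{4p}\le(4+p)\frac{K^2t^2}{2p}.
$$

Finally, $R\le\rho$, because $\tilde\pi$ differs from $\pi^*$ with probability at most $\rho$ and loses at most $1$ when it does. The left side above is therefore at least $(4+p)R$, and

$$
R\le\frac{K^2t^2}{2p}=50K^2\alpha^2\Big(1+\frac1{p\kappa}\Big).
$$

If $p\le\kappa^{-2}$, the last factor is at most $2/(p\kappa^2)$, which gives (1). ∎

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\mathcal X=\{0,1,2,3\}$, and let $\Pi$ consist of the indicators of $\{1\}$, $\{2\}$ and $\{3\}$. Take $p_o\equiv\frac12$, $Y(1)\equiv1$ and $Y(0)\equiv0$. For $k\in\{1,2,3\}$, consider the distribution under which $X=k$ with probability $\gamma$ and $X=0$ otherwise. Then $V(\pi^*)=\gamma$.

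The event $E$ that all $X_i$ equal $0$ has probability $(1-\gamma)^n$. Given $E$, the law of the sample does not depend on $k$. Every policy $[\pi_1,\pi_2]$ assigns treatment $0$ to the point $0$ and to at least one of the points $1,2,3$. Hence, for some $k$, we have $\tilde\pi(k)=0$ with conditional probability at least $1/3$. Under the $k$th distribution, such an output has value $0$ and regret $\gamma$. ∎

*Proof of Proposition 2.* By (3) with bonus $0$ and the bounds of Appendix A.2,

$$
V(\pi^*)-V^{(0)}(\tilde\pi)=A_1+\tfrac12A_2\lesssim\varepsilon\lesssim\frac{\alpha^2}\kappa+\frac\alpha{\sqrt\kappa},
$$

where we used $p\le1$ and $\rho\le2$. This proves the claim if $\alpha\le\sqrt\kappa$. Otherwise the claim holds because the left side is at most $1$. ∎

## B Doubly Robust Abstention: Proof of Theorem 2

Condition on $\hat g$ and $\hat p$. Let $\phi,\psi$ be policies of the form $[\pi_1,\pi_2]$, and put

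$$
u=s_\phi-s_\psi,\quad \Delta=V^{(p)}(\phi)-V^{(p)}(\psi),\quad r=\sqrt{P(\phi\ne\psi)},\quad r_j=\sqrt{P_j(\phi\ne\psi)}.
$$

Now $|\Gamma_1-\Gamma_0|\le1+1/\kappa\le2/\kappa$. Thus $|u|\le B\,\mathbf 1\{\phi\ne\psi\}$ with $B=2/\kappa+p$, and we may take $B=2/\kappa$ when $\phi$ and $\psi$ are binary.

*Sampling error.* Repeat the proof of Corollary 1 with the indicators $\mathbf 1\{\phi\ne\psi\}$ in place of the functions $|u|$ in $\mathcal H$. The count $N$ is unchanged, and (6) used only $u_\pm$. With probability at least $1-\delta$, for all $\phi,\psi,j$,

$$
|r-r_j|\le10\alpha,\qquad |P_ju-Pu|\le B\big(200\alpha^2+30\alpha\min\{r,r_j\}\big).
$$

*Bias.* The conditional biases $b_a=\mathbb E[\Gamma_a\mid X]-g_o(a,X)$ are

$$
b_1=\frac{\hat p-p_o}{\hat p}\,\big(\hat g(1,\cdot)-g_o(1,\cdot)\big),\qquad
b_0=\frac{p_o-\hat p}{1-\hat p}\,\big(\hat g(0,\cdot)-g_o(0,\cdot)\big),
$$

and the bias of $\Gamma_*$ is their average. By Cauchy–Schwarz,

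$$
|Pu-\Delta|\le P\big[|b_1-b_0|\,\mathbf 1\{\phi\ne\psi\}\big]\le\frac{\sqrt2\,\mathrm{Err}}{\kappa}\,r\le B\,\mathrm{Err}\,\big(\min\{r,r_j\}+10\alpha\big).
$$

Adding the two errors gives

$$
|P_ju-\Delta|\le B\big(200\alpha_{\rm DR}^2+30\alpha_{\rm DR}\min\{r,r_j\}\big). \tag{9}
$$

*Regret.* For $(\phi,\psi)=(\hat\pi,\pi^*)$ we have $\Delta\le0$. So (9), with $B=2/\kappa$ and $c\ge400$, shows that $\pi^*\in\widehat\Pi$.

From now on let $B=2/\kappa+p$. Any two of $\pi^*,\hat\pi,\bar\pi,\pi^\circ,\tilde\pi$ have $r\le\sqrt\rho$ and $r_1\le\sqrt\rho+10\alpha$. Hence $T(\bar\pi)$ and the right side of (9) are both $\lesssim B(\alpha_{\rm DR}^2+\alpha_{\rm DR}\sqrt\rho)$. By Steps 2, 3 and 4, the same bound holds for $A_1$, $A_2$ and $A_3$.

Identity (4) involves only true values, so it still holds. Combining it with $R\le\rho$, AM–GM and $p\le B$,

$$
(4+p)R\le4R+p\rho\lesssim B\alpha_{\rm DR}^2+\frac{B^2\alpha_{\rm DR}^2}p\le\frac{2B^2\alpha_{\rm DR}^2}p .
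$$

The theorem follows from $B^2/(p(4+p))\le2+2/(p\kappa^2)$ and $\alpha_{\rm DR}^2\le2(\alpha^2+\mathrm{Err}^2)$. ∎

## C Proof of Proposition 3

Define $\tilde\pi=[\bar\pi,\hat\pi]$, $\pi^\circ$, $R$, $\rho$ and $\varepsilon$ as before, and apply Corollary 1 to the scores with bonus $p/2$. Lowering the bonus only improves (2). So the first bound in (7) holds for $P_1$ and $P_2$, and hence for their average $P_n$.

The policy $\hat\pi$ maximizes empirical value over $\Pi$. By the empirical version of (3), $\tilde\pi$ maximizes empirical value with bonus $p/2$ among all $[\pi,\hat\pi]$ with $\pi\in\Pi$. Therefore $V(\hat\pi)\ge V(\pi^*)-3\varepsilon$ and $V^{(p/2)}(\tilde\pi)\ge V^{(p/2)}(\pi^\circ)-3\varepsilon$. By (3),

$$
V^{(p)}(\tilde\pi)=V^{(p/2)}(\tilde\pi)+\frac p2P(\bar\pi\ne\hat\pi)
\ge\frac{V(\pi^*)+V(\hat\pi)}2+\frac{p\rho}2-3\varepsilon
\ge V(\pi^*)+\frac{p\rho}2-\frac{9\varepsilon}2 .
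$$

This is (8) with $K=18$, and the remainder of Appendix A.2 applies unchanged. ∎
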